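\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PM}{\mathcal{P}^{\mathrm{M}}}
\newcommand{\PF}{\mathcal{P}^{\mathrm{F}}}
\newcommand{\PXX}{P_{X,X'}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\loss}{\mathsf{d}}
\newcommand{\br}{\mathsf{b}}
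\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\theta_{\mathrm{NC}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{\Large\textbf{Minimax rates and phase transitions for learning smooth
boundaries via pairwise binary classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contrastive learning one observes pairs of covariates, with a binary variable
that tells whether the pair was drawn jointly or independently. Waida and
Kanamori bounded the risk of estimating a partition into $d_1$ subsets with
smooth boundaries from such data. Their estimator searches a class of deep ReLU
networks localized around the unknown partition. In this work we remove the
localization and determine the minimax rate, up to relabeling of the subsets and
without logarithmic factors. For smoothness $\alpha$, dimension $K$ and noise
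parameter $\tau$, the rate in their model is $n^{-\alpha/(\kappa\alpha+K-1)}$,
with $\kappa=2\tau-1$ if $d_1\le3$ and $\kappa=4\tau-2$ if $d_1\ge4$. When the
proportion of positive pairs is fixed, the rate has phase transitions among
$\kappa=1$, $2\tau-1$ and $4\tau-2$. In the first phase it does not depend on
$\tau$, and for $\tau>1$ it is faster than the supervised minimax rate. One
estimator attains all three rates. We also prove that the order of the subsets
cannot be learned uniformly from pairs, and that $d_1$ label queries recover it
at the same rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\X=[0,1]^K$, $K\ge2$, carry the Lebesgue measure $\mu$, and suppose that
finitely many graphs of $\alpha$-H\"older functions cut $\X$ into subsets
$\cK_1,\dots,\cK_{d_1}$. Estimating such subsets from labeled covariates is a
classical problem \citep{MT99,Tsy04}, and it has been revisited with deep
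networks \citep{KOK21,IF22,Mey23}. \citet{WK25} posed it for pairwise data
\[
(X_1,X_1',Y_1),\dots,(X_n,X_n',Y_n)\sim_{i.i.d.}P,\qquad Y_i\in\{1,-1\}.
\]
Under a noise condition with parameter $\tau\ge1$, their main theorem
\citep[Theorem~3.10]{WK25} bounds the $L^2$-risk by a multiple of
\begin{equation}
\label{eq:WK}
n^{-\frac{\alpha}{(2\tau-1)\alpha+\tau(K-1)}}\log^{3/\tau+1}n .
\end{equation}
The estimator in that theorem is \emph{local}: it minimizes a hinge loss over
those networks that are already close to the true partition, and so it depends on
$P$. For \emph{global} estimators, which are functions of the data alone, they
prove a lower bound when $\tau=1$. They leave open the minimax rate and lower
bounds for $\tau>1$ \citep[Remark~5.2]{WK25}. We therefore study the following
problem.

\begin{question}
\label{q:main}
How fast can a global estimator learn the subsets from pairwise data, and can it
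learn their order?
\end{question}

\paragraph{Pairwise data.}
As in \citet{WK25}, who follow \citet{Tsa20}, the density of $P$ is
\begin{equation}
\label{eq:model}
p(x,x',1)=\pi\,q(x,x'),\qquad p(x,x',-1)=(1-\pi)\,p_X(x)p_X(x').
\end{equation}
Here $\pi=P(Y=1)$, and $q$ is a symmetric probability density with marginal
$p_X$. Two points lie in the same subset exactly when
$\eta(x,x')=P(Y=1\mid x,x')$ is at least $1/2$.

\paragraph{Problem setting.}
We keep the class of distributions and the $L^2$-loss of \citet{WK25}. We measure
the loss after the best relabeling of the subsets, because no global estimator is
uniformly consistent otherwise (Theorem~\ref{thm:order}). Write
\[
r_n(\kappa)=n^{-\frac{\alpha}{\kappa\alpha+K-1}} .
\]
The benchmark from supervised classification is $r_n(2\tau-1)$.

\paragraph{Outline of the main results.}
The first part of Question~\ref{q:main} has the following answer.

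\begin{theorem}[Informal, see Theorem~\ref{thm:main} and
Corollary~\ref{cor:rates}]
For all $\alpha>0$ and $\tau\ge1$, the minimax rate is $r_n(2\tau-1)$ if
$d_1\le3$ and $r_n(4\tau-2)$ if $d_1\ge4$. The model forces $\pi>1/(d_1+1)$, and
for fixed $\pi$ the minimax rate is as follows.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
Proportion of positive pairs & Additional assumption & Rate\\
\midrule
$\pi<1/2$ and $\pi\le1/d_1$ & none & $r_n(1)$\\
$\pi<1/2$ and $1/d_1<\pi\le1/(d_1-1)$ & none & $r_n(2\tau-1)$\\
$1/(d_1-1)<\pi<1/2$ & none & $r_n(4\tau-2)$\\
$\pi=1/2$ & no two small subsets, if $d_1\ge4$ & $r_n(2\tau-1)$\\
$\pi>1/2$ & $q/(p_X\otimes p_X)$ bounded & $r_n(1)$\\
\bottomrule
\end{tabular}
\end{center}
A single global estimator, which uses neither $\tau$ nor $\pi$, attains all these
rates.
\end{theorem}

For example, take $K=2$, $\alpha=1$, $\tau=2$ and $d_1=2$. The local bound
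\eqref{eq:WK} is $n^{-1/5}\log^{5/2}n$. Our global estimator has risk
$O(n^{-1/4})$ over the whole class, and $O(n^{-1/2})$ for each fixed $\pi<1/2$.

We also analyze the hinge-loss algorithm of \citet{WK25} with its localization
removed (Theorem~\ref{thm:erm}). Unless two subsets are small, it attains
\eqref{eq:WK} with a smaller power of the logarithm. In the first and last rows
of the table it attains $r_n(1)$ up to a logarithm, for every $\tau$.

\paragraph{Proof method.}
Positive and negative pairs have the same marginal. Hence the signed density
$p(x,x',1)-p(x,x',-1)$ integrates in $x'$ to $(2\pi-1)p_X(x)$, however close $x$
is to a boundary. This identity has two consequences. First, it forces at least
$\lfloor1/\pi\rfloor$ subsets to have positive mass. The first three rows of the
table are the cases where $d_1$ exceeds this number by zero, by one, and by at
least two. Second, in the first and last rows it gives every point a signal of
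constant size, which removes $\tau$ from the rate. We turn these facts into
inequalities that hold for all simplex-valued functions. The estimator then
compares candidate partitions by tests that ignore thin strips around their
boundaries.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the
upper bounds. Section~\ref{sec:outline} gives the estimator and the steps of its
analysis. Section~\ref{sec:disc} treats lower bounds and the order of the
subsets. Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:concl} lists open cases. The proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Throughout, $K\ge2$, $d_1\ge2$, $[d_1]=\{1,\dots,d_1\}$ and $\zeta=(K-1)/\alpha$.
A \emph{labeling} is a measurable map $z:\X\to[d_1]$. With $e_1,\dots,e_{d_1}$ the
standard basis, $e_z$ denotes the function $x\mapsto e_{z(x)}$. Let $\mathcal G_0$
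be the set of measurable maps from $\X$ to the probability simplex in
$\mathbb R^{d_1}$. The letter $\sigma$ denotes a permutation of $[d_1]$, and
$\sign(0)=1$. The laws of $X$ and $(X,X')$ are $P_X$ and $\PXX$. Integrals without
a stated measure are Lebesgue integrals. Positive constants $c,C$ may change from
line to line. They depend only on the parameters of the class under
consideration, and never on $n$ or $P$.

\subsection{Noise Condition and Smooth Boundaries}

\paragraph{Noise condition.}
Given $\tau\ge1$ and $\NC\in(0,1]$, the noise condition of \citet{MT99} and
\citet{Tsy04} takes the form
\begin{equation}
\label{eq:NC}
\begin{cases}
\PXX(|2\eta-1|\le\lambda)\le\NC^{-1}\lambda^{1/(\tau-1)}
\text{ for all }\lambda\in(0,1] & \text{if }\tau>1,\\
\PXX(|2\eta-1|\le\NC)=0 & \text{if }\tau=1.
\end{cases}
\end{equation}
We use a standard consequence \citep{Tsy04,Lec07}: for measurable
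$F:\X^2\to[0,2]$,
\begin{equation}
\label{eq:noise}
\int F\,d\PXX\le C\Big(\int F\,|2\eta-1|\,d\PXX\Big)^{1/\tau}.
\end{equation}
Indeed, if $I$ is the integral on the right, the left side is at most
$I/\lambda+2\PXX(|2\eta-1|\le\lambda)$. Take $\lambda=\NC$ if $\tau=1$, and let
$\lambda$ tend to $(I/2)^{(\tau-1)/\tau}$ otherwise.

\paragraph{Smooth boundaries.}
The $\alpha$-H\"older norm of a function on $[0,1]^{K-1}$ is the sum of the
supremum norms of its derivatives of order at most $\lceil\alpha\rceil-1$ and of
the $(\alpha-\lceil\alpha\rceil+1)$-H\"older seminorms of those of highest order.
Let $\mathcal C_R^\alpha$ be the ball of radius $R$. By \citet{KT61}, for
$\eps\in(0,1)$ this ball contains an $\eps$-net in the supremum norm of
cardinality at most $\exp(C\eps^{-\zeta})$.

\begin{definition}[\citealp{IF22,WK25}]
\label{def:Z}
The class $\Z$ consists of the labelings
\[
z(x)=\iota\big(\sign(x_{j_1}-h_1(x_{\setminus j_1})),\dots,
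\sign(x_{j_E}-h_E(x_{\setminus j_E}))\big),
\]
where $h_1,\dots,h_E\in\mathcal C_R^\alpha$, $j_1,\dots,j_E\in\{1,\dots,K\}$ and
$\iota:\{1,-1\}^E\to[d_1]$. Here $x_{\setminus j}$ is $x$ without its $j$th
coordinate. Some labels may be unused.
\end{definition}

\subsection{Learning Models Using Deep ReLU Networks}

For $\eps\in(0,1/2)$ put $S=\lceil C_0\eps^{-\zeta}\rceil$ and
$J=C_0\eps^{-C_0}$. Let $\cF_\eps\subset\mathcal G_0$ consist of the functions
$\mathrm{softmax}\circ F$, where $F:\X\to\mathbb R^{d_1}$ is a ReLU network with
$L$ layers, hidden widths $S$, and at most $S$ nonzero parameters, all in
$[-J,J]$. The next lemma fixes $L$ and $C_0$. It follows from the approximation
theory of \citet{PV18}.

\begin{lemma}
\label{lem:net}
There are $L$ and $C_0$, depending only on $\alpha,R,K,d_1,E$, such that:
\begin{enumerate}
\item[(i)] for each $z\in\Z$, some $g\in\cF_\eps$ satisfies
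$\int\|g-e_z\|_1\le C\eps$;
\item[(ii)] $\cF_\eps$ contains a $(1/n)$-net for the norm $\sup_x\|g(x)\|_2$ of
cardinality at most $\exp(C\eps^{-\zeta}\log(n/\eps))$.
\end{enumerate}
\end{lemma}

\section{Formalization and Main Results}
\label{sec:main}

\subsection{Problem Setting}

\begin{definition}[{\citealp[Definition~3.1]{WK25}}]
Let $\alpha>0$, $\tau\ge1$ and $\xi=(R,K,d_1,E,\NC,\theta_1,\theta_2,\theta_3)$,
where $R\ge1$, $2^E\ge d_1$ and $0<\theta_2\le1/2\le\theta_3<1\le\theta_1$. The
class $\cP=\cP_{\alpha,\tau,\xi}$ consists of all $P$ such that:
\begin{enumerate}
\item[(A1)] $P$ has a density of the form \eqref{eq:model};
\item[(A2)] the noise condition \eqref{eq:NC} holds;
\item[(A3)] $q\le\theta_1^2$, $p_X$ is continuous, $0<p_X\le\theta_1$, and
$0<\pi\le1-\theta_2$;
\item[(A4)] for some $z^*\in\Z$, the sets $\cK_i=\{z^*=i\}$ have masses
$m_i=P_X(\cK_i)\le\theta_3$ and satisfy
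$\{\eta\ge1/2\}=\bigcup_i\cK_i\times\cK_i$.
\end{enumerate}
We write $\cP(\pi)$ for the subclass with a given value of $\pi$.
\end{definition}

Both marginals of $\PXX$ equal $P_X$, and $\PXX\ge\theta_2P_X^{\otimes2}$. We use
these facts without comment.

\paragraph{Risk functions.}
A global estimator $\widehat g$ is a measurable function of the sample with values
in $\mathcal G_0$. For $g\in\mathcal G_0$ and $\cQ\subset\cP$, define
\[
\loss(g)=\min_\sigma\int\|g-e_{\sigma\circ z^*}\|_2^2\,dP_X,\qquad
\Rbar(\widehat g;P)=\mathbb E\,\loss(\widehat g),\qquad
\Mn(\cQ)=\inf_{\widehat g}\sup_{P\in\cQ}\Rbar(\widehat g;P).
\]
\citet{WK25} choose one labeling $z^*_P$ satisfying (A4) for each $P$ and use the
\emph{ordered} risk
$\mathcal R(\widehat g;P)=\mathbb E\int\|\widehat g-e_{z_P^*}\|_2^2\,dP_X$. We
return to it in Section~\ref{sec:order}.

\subsection{Key Notions}

Two subclasses allow faster rates than $\cP$.

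\begin{definition}
Let $\theta\in(0,1/2)$. The class $\PM_\theta$ consists of all $P\in\cP$ such that
\begin{enumerate}
\item[(M)] there are no $i\ne j$ with $0<\max\{m_i,m_j\}<\theta$.
\end{enumerate}
The class $\PF_\theta$ consists of all $P\in\cP$ that satisfy one of
\begin{enumerate}
\item[(F1)] $\pi\le\min\{1/d_1,\,1/2-\theta\}$;
\item[(F2)] $\pi\ge1/2+\theta$ and $q(x,x')\le\theta^{-1}p_X(x)p_X(x')$ for all
$x,x'$.
\end{enumerate}
\end{definition}

For small $\theta$, condition (M) holds automatically if $d_1\le3$ or
$\pi\le1/(d_1-1)$; see Lemma~\ref{lem:mass}. The bound on $q$ in (F2) follows from
(A3) when $p_X\ge\theta_1\sqrt\theta$.

\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Let $n\ge3$ and $\eps=r_n(1)/4$. There is a global estimator $\widehat g_n$ with
values in $\cF_\eps$, whose definition involves only $n,\alpha,R,K,d_1,E$, with
the following property. For all $\tau,\NC,\theta_1,\theta_2,\theta_3$ and
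$\theta$,
\[
\sup_{P\in\cQ}\Rbar(\widehat g_n;P)\le C\,n^{-\frac{\alpha}{\kappa\alpha+K-1}}
\]
holds for each of the pairs
\begin{equation}
\label{eq:pairs}
(\cQ,\kappa)=(\cP,\,4\tau-2),\qquad(\PM_\theta,\,2\tau-1),\qquad(\PF_\theta,\,1).
\end{equation}
\end{theorem}

This estimator selects a labeling by tests and then represents it by a network.
The second result concerns direct empirical risk minimization. For
$g\in\mathcal G_0$, let
\[
\varphi_g(x,x')=1-\|g(x)-g(x')\|_2^2\in[-1,1],\qquad
\ell_g(x,x',y)=1-y\,\varphi_g(x,x').
\]
This is the hinge loss of \citet[Definition~4.2]{WK25}, written in barycentric
coordinates.

\begin{theorem}
\label{thm:erm}
Let $(\cQ,\tau_0)$ be $(\PM_\theta,\tau)$ or $(\PF_\theta,1)$. Let $n\ge3$ be such
that $\eps=(\log n/n)^{\tau_0/(2\tau_0-1+\tau_0\zeta)}<1/2$. If
$\widehat g_n^{\mathrm{ERM}}$ is a measurable minimizer of
$\sum_i\ell_g(X_i,X_i',Y_i)$ over all of $\cF_\eps$, then
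\[
\sup_{P\in\cQ}\Rbar(\widehat g_n^{\mathrm{ERM}};P)\le
C\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{(2\tau_0-1)\alpha+\tau_0(K-1)}}.
\]
\end{theorem}

Such a minimizer exists, because the parameter set is compact and the loss is
continuous.

\begin{remark}
We compare these results with \eqref{eq:WK}.
\begin{enumerate}
\item[(i)] On $\PM_\theta$, and so on all of $\cP$ when $d_1\le3$,
Theorem~\ref{thm:main} removes the dependence of the estimator on $P$, removes the
logarithm, and replaces $\tau(K-1)$ by $K-1$.
\item[(ii)] On all of $\cP$ with $d_1\ge4$, the rate $r_n(4\tau-2)$ is faster than
\eqref{eq:WK} if $(\tau-1)(K-1)\ge(2\tau-1)\alpha$. Otherwise, and in particular
for $\tau=1$, Corollary~\ref{cor:rates} shows that no global estimator attains
\eqref{eq:WK}, even up to relabeling.
\item[(iii)] Only global estimators measure the difficulty of the problem. If an
estimator may depend on $P$, it can ignore the data and return the network that
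Lemma~\ref{lem:net} assigns to $z_P^*$.
\end{enumerate}
\end{remark}

\section{Proof Outline of Theorem~\ref{thm:main}}
\label{sec:outline}

\subsection{Learning Algorithm}

An approximation error of mass $\eps$ can change the pairwise risk by order
$\eps$, whereas an estimation error of the same mass may change it only by order
$\eps^\tau$. This mismatch produces the factor $\tau$ in front of $K-1$ in
\eqref{eq:WK}. We avoid it by leaving the region of approximation error out of
each comparison. Estimation by tests over a net goes back to \citet{LeC73} and
\citet{Bir83}, and acceptance at all scales at once is the idea of multiscale
testing \citep{DS01}. Abstention is used for a different purpose by \citet{BZ21}.

For $l=1,\dots,\lceil\log_2n\rceil$, fix a smallest $2^{-l}$-net in
$\mathcal C_R^\alpha$. A \emph{bracket} of level $l$ is a pair $\br=(z,W)$, where
$z$ is given by Definition~\ref{def:Z} with $h_1,\dots,h_E$ in this net, and
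\[
W=\{x:\ |x_{j_k}-h_k(x_{\setminus j_k})|>2^{-l}\text{ for }k=1,\dots,E\}.
\]
The set $\cB_l$ of these brackets satisfies
\begin{equation}
\label{eq:bracket}
\log|\cB_l|\le C2^{l\zeta},\qquad \mu(\X\setminus W)\le2E\,2^{-l}.
\end{equation}
For each $z\in\Z$, fix a representation and replace each boundary by a nearest
point of the net. This gives a bracket $\br_l(z)=(\tilde z,W)\in\cB_l$ with
$\tilde z=z$ on $W$.

For $\br=(z,W)$ and $\br'=(z',W')$ in $\cB_l$, let
\[
T=\tfrac12(\varphi_{e_{z'}}-\varphi_{e_z})\,\one_{(W\cap W')^2}\in\{-1,0,1\},
\qquad \Gamma_l=2\log(n|\cB_l|).
\]
We say that $\br'$ \emph{refutes} $\br$ if
\begin{equation}
\label{eq:test}
\sum_{i=1}^nY_i\,T(X_i,X_i')>
\Big(2\Gamma_l\sum_{i=1}^n|T(X_i,X_i')|\Big)^{1/2}.
\end{equation}

\begin{definition}[The estimator]
Let $\widehat z$ be a labeling $z\in\Z$ such that, for every level $l$, no member
of $\cB_l$ refutes $\br_l(z)$. If there is none, let $\widehat z\equiv1$. Let
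$\widehat g_n\in\cF_\eps$ be the network that Lemma~\ref{lem:net} assigns to
$\widehat z$.
\end{definition}

Only finitely many sequences $(\br_l(z))_l$ occur. We list one representative $z$
for each and take the first admissible one, so that $\widehat g_n$ is measurable.

\subsection{Proof Strategy}

Let $s(x,x')=p(x,x',1)-p(x,x',-1)$, so that $|s|$ is the density of
$|2\eta-1|\,d\PXX$. By (A4), $s\ge0$ on $\bigcup_i\cK_i^2$ and $s<0$ elsewhere. By
\eqref{eq:model}, for almost every $x$,
\begin{equation}
\label{eq:row}
\int_\X s(x,x')\,dx'=(2\pi-1)p_X(x),\qquad
\int_As(x,x')\,dx'\le\big(\pi-(1-\pi)P_X(A)\big)p_X(x)
\end{equation}
for all measurable $A$. These relations restrict the masses of the subsets.

\begin{lemma}
\label{lem:mass}
Let $P\in\cP$.
\begin{enumerate}
\item[(i)] We have $\pi>1/(d_1+1)$.
\item[(ii)] If $d_1\le3$ or $\pi\le1/(d_1-1)$, then $P\in\PM_c$.
\item[(iii)] Under (F1), there is a constant $c_1>0$ with
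$(1-\pi)(m_i+m_j)-\pi\ge c_1$ for all $i\ne j$.
\item[(iv)] We have $\PF_\theta\subset\PM_c$.
\end{enumerate}
\end{lemma}

We next pass from errors on pairs to errors on points. For a labeling $z$ and a
finite measure $\nu$ on $\X$, put
\[
D(z)=\{\varphi_{e_z}\ne\varphi_{e_{z^*}}\}\subset\X^2,\qquad
\rho_\nu(z)=\min_\sigma\nu(z\ne\sigma\circ z^*),\qquad\rho=\rho_{P_X}.
\]
Thus $\loss(e_z)=2\rho(z)$. The following lemma is an elementary relative of the
comparisons between distances of clusterings in \citet{Mei12}.

\begin{lemma}
\label{lem:match}
We always have $\rho_\nu(z)\le d_1^2\,\nu^{\otimes2}(D(z))^{1/2}$. Under (M), we
also have $\rho(z)\le d_1^3\theta^{-2}P_X^{\otimes2}(D(z))$.
\end{lemma}

The square root reflects that two subsets of mass $\delta$ may be distinguishable
only through pairs of total mass of order $\delta^2$. It is the source of the
exponent $4\tau-2$.

\subsection{General Estimation Bounds}

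For $g\in\mathcal G_0$, let $\Lambda_g=|\varphi_g-\varphi_{e_{z^*}}|$. Since
$\varphi_{e_{z^*}}=\sign s$, the excess hinge risk is
\[
\cE(g)=\mathbb E_P[\ell_g-\ell_{e_{z^*}}]=\int\Lambda_g\,|s| .
\]
The next theorem takes the place of \citet[Theorem~4.12]{WK25}. It needs no
localization and has no logarithmic or additive terms.

\begin{theorem}
\label{thm:calib}
For every $g\in\mathcal G_0$,
\[
\loss(g)\le
\begin{cases}
C\,\cE(g)^{1/\tau}&\text{if }P\in\PM_\theta,\\
C\,\cE(g)&\text{if }P\in\PF_\theta.
\end{cases}
\]
\end{theorem}

The second bound is linear for every $\tau$, although $\eta$ may come arbitrarily
close to $1/2$. We now bound the signal-to-noise ratio of the test
\eqref{eq:test}.

\begin{lemma}
\label{lem:snr}
Let $(\cQ,\kappa)$ be as in \eqref{eq:pairs}. There is a constant $A_0$ with the
following property. Let $P\in\cQ$, let $W^*$ be the set in the bracket
$\br_l(z^*)$, and let $(z,W)\in\cB_l$ satisfy $\rho(z)\ge A_02^{-l}$. Put
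\[
D=D(z)\cap(W\cap W^*)^2,\qquad v=\PXX(D),\qquad\gamma=\int_D|s| .
\]
Then $v>0$ and $\gamma^2/v\ge c\,\rho(z)^\kappa$.
\end{lemma}

With high probability no bracket of $z^*$ is refuted. By Lemma~\ref{lem:snr}, the
bracket of $z^*$ at scale $\delta$ refutes every bracket at distance at least
$C\delta$ once $n\delta^\kappa\ge\delta^{-\zeta}$. This condition holds at
$\delta=r_n(\kappa)$. Appendix~\ref{app:main} gives the details.

\section{Discussion}
\label{sec:disc}

\subsection{Optimality of Theorem~\ref{thm:main}}

\begin{theorem}
\label{thm:lower}
Let $1/(d_1+1)<\pi\le1-\theta_2$ and $k=\max\{2,\lfloor1/\pi\rfloor\}$. Consider
one of the following cases:
\begin{enumerate}
\item[(a)] $\kappa=1$ and $E\ge k-1$;
\item[(b)] $\kappa=2\tau-1$, and either $\pi=1/2$, or $1/d_1<\pi<1/2$ and
$E\ge k$;
\item[(c)] $\kappa=4\tau-2$, $1/(d_1-1)<\pi<1/2$ and $E\ge k$.
\end{enumerate}
There is $\theta_0=\theta_0(\pi,\tau)\in(0,1/2)$ such that, if $\NC\le\theta_0$
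and $\theta_1\ge1/\theta_0$, then
\[
\Mn(\cP(\pi))\ge c\,r_n(\kappa)\qquad\text{for all }n.
\]
The bound persists if $P_X$ is required to be uniform and $q\le1/\theta_0$. In
cases (a) and (b) one may also require $P\in\PM_{\theta_0}$.
\end{theorem}

The lower bound of \citet[Theorem~5.1]{WK25} likewise takes $\NC$ small and
$\theta_1$ large. Combining Theorem~\ref{thm:lower} with the upper bounds gives
the exact rates.

\begin{corollary}
\label{cor:rates}
Let $\NC$ and $1/\theta_1$ be small enough, in terms of $\tau$ and, where it is
fixed, of $\pi$.
\begin{enumerate}
\item[(i)] $\Mn(\cP)\asymp r_n(2\tau-1)$ if $d_1\le3$, and
$\Mn(\cP)\asymp r_n(4\tau-2)$ if $d_1\ge4$.
\item[(ii)] If $\pi<1/2$ and $E\ge d_1-1$, then
\[
\Mn(\cP(\pi))\asymp
\begin{cases}
r_n(1)&\text{if }1/(d_1+1)<\pi\le1/d_1,\\
r_n(2\tau-1)&\text{if }1/d_1<\pi\le1/(d_1-1),\\
r_n(4\tau-2)&\text{if }\pi>1/(d_1-1).
\end{cases}
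\]
\item[(iii)] For small $\theta$, $\Mn(\cP(1/2)\cap\PM_\theta)\asymp r_n(2\tau-1)$.
For $1/2<\pi\le1-\theta_2$ and small $\theta$,
$\Mn(\cP(\pi)\cap\PF_\theta)\asymp r_n(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:mass}(ii).
The lower bounds are cases of Theorem~\ref{thm:lower}. In (i), use case (b) with
$\pi=1/2$ if $d_1\le3$. If $d_1\ge4$, use case (c) with $\pi=2/5$; then $k=2\le E$
because $2^E\ge d_1$.
\end{proof}

The bound on $q$ in (F2) cannot be dropped.

\begin{example}
\label{ex:ratio}
Let $1/2<\pi\le1-\theta_2$, $t=(1-\pi)/\pi$, $\tau>1$ and $\theta_3>1/2$. Cut $\X$
along $x_K$ into slabs $B_-,G,B_+$ of height $1/3$. For small $\delta$, let
$p_X\le3$ be continuous, positive, symmetric about $x_K=1/2$, and equal to
$3\delta$ on $G$. Put $m=(1-\delta)/2$ and $h=\delta^{\tau-1}$. For $\omega=\pm1$,
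define the symmetric ratio $q_\omega/(p_X\otimes p_X)$ to be $t\pm\omega h$ on
$G\times B_\pm$ and $t/2$ on $B_+\times B_-$, and to be
\[
\frac{1-2tm}{\delta}\ \text{ on }G^2,\qquad
\frac{1-(t\pm\omega h)\delta}{m}-\frac t2\ \text{ on }B_\pm^2 .
\]
Then $q_\omega$ is bounded and has marginal $p_X$, and (A4) holds with $G$ joined
to $B_\omega$. We have $|2\eta-1|\ge ch$ everywhere, and $|2\eta-1|\ge c$ outside a
set of probability at most $2\delta$. So both distributions lie in $\cP(\pi)$ if
$\NC$ and $1/\theta_1$ are small. Their labelings differ on mass $\delta$, and
their $\chi^2$-divergence is at most $C\delta h^2$. Le Cam's two-point bound with
$\delta=cn^{-1/(2\tau-1)}$ gives $\Mn(\cP(\pi))\ge cn^{-1/(2\tau-1)}$. This is
slower than $r_n(1)$ when $2\tau-2>\zeta$.
\end{example}

\subsection{Learnability of the Order}
\label{sec:order}

The next theorem answers the second part of Question~\ref{q:main}.

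\begin{theorem}
\label{thm:order}
Fix any choice of labelings $P\mapsto z_P^*$.
\begin{enumerate}
\item[(i)] Let $R\ge2$ and $\theta_1\ge\sqrt2$, and let $\NC$ be small enough in
terms of $\tau$. Then $\sup_{P\in\cP}\mathcal R(\widehat g;P)\ge1/4$ for every $n$
and every global estimator $\widehat g$.
\item[(ii)] Suppose that the learner receives $n$ further independent draws from
$P_X$ and may ask for the value of $z_P^*$ at $d_1$ of them. Then all three bounds
of Theorem~\ref{thm:main} can be attained for the ordered risk $\mathcal R$.
\end{enumerate}
\end{theorem}

The further draws in (ii) can be obtained by splitting the sample.
\citet[Question~C.3]{WK25} ask whether the global risk minimizer falls into their
localized class with uniformly high probability. By their Theorem~C.2, this would
make the ordered risk tend to zero uniformly. Under the conditions of (i), the
answer is therefore negative.

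\section{Related Literature}
\label{sec:related}

\subsection{Related Work on Smooth Boundaries}

In supervised classification, $r_n(2\tau-1)$ is the rate of \citet{MT99} and
\citet{Tsy04} for the symmetric difference when $\alpha>K-1$. \citet{TvdG05}
obtain it up to logarithms for all $\alpha$, under a two-sided margin condition.
For hinge-loss networks, the bound of \citet{KOK21} leads to the exponent in
\eqref{eq:WK}. \citet{HLSC22} and \citet{Mey23} reach the optimal exponent with
networks under additional conditions. Corollary~\ref{cor:rates} shows that the
pairwise model need not inherit the supervised rate: it can be polynomially faster
or slower. Table~\ref{tab:comp} summarizes the comparison.

\begin{table}[ht]
\centering
\small
\caption{Rates for estimating the subsets, with $\zeta=(K-1)/\alpha$.}
\label{tab:comp}
\begin{tabular}{lllll}
\toprule
Reference & Data & Estimator & Rate & Logarithms\\
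\midrule
\citet{Tsy04}, $\zeta<1$ & labeled & global & $n^{-1/(2\tau-1+\zeta)}$ & no\\
\citet{KOK21} & labeled & global & $n^{-1/(2\tau-1+\tau\zeta)}$ & yes\\
\citet{WK25} & paired & local & $n^{-1/(2\tau-1+\tau\zeta)}$ & yes\\
This work, $\cP$ & paired & global & $n^{-1/(4\tau-2+\zeta)}$ & no\\
This work, $\PM_\theta$ & paired & global & $n^{-1/(2\tau-1+\zeta)}$ & no\\
This work, $\PF_\theta$ & paired & global & $n^{-1/(1+\zeta)}$ & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work on Pairwise Binary Classification}

\citet{Bao22} relate pairwise and pointwise errors by an exact identity, for two
classes and independent covariates. In ranking and similarity learning,
\citet{CLV08} and \citet{VBC18} obtain fast rates under weak noise conditions.
Their gain comes from the small variance of a $U$-statistic over all pairs. Our
pairs are independent observations, and the gain comes from \eqref{eq:row}. Our
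proof under (F2) views $s$ as a weighted graph and uses its Dirichlet form, in the
spirit of \citet{Hao21}. A bounded ratio $q/(p_X\otimes p_X)$ is also assumed by
\citet{LZYZ26}, who study the approximation error of contrastive models.

\section{Conclusion}
\label{sec:concl}

We have determined the minimax rate for learning smooth boundaries in the pairwise
model of \citet{WK25}. Some questions remain. For fixed $\pi$, we do not determine
the rate when $\pi>1/2$ and the density ratio is unbounded, or when $\pi=1/2$,
$d_1\ge4$ and (M) is dropped. The upper bound $r_n(4\tau-2)$ still applies there.
Our estimator uses $\alpha$ and performs an exhaustive search, and we make no
claim of computational efficiency.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:net}}

We use Lemma~3.4 of \citet{PV18}, for the $L^1$-norm and translated to $\X$. It
states that for $h\in\mathcal C_R^\alpha$ and $\eps\in(0,1/2)$, the indicator of
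$\{x_j\ge h(x_{\setminus j})\}$ is within $\eps$ in $L^1(\mu)$ of a ReLU network of
depth at most $C$ with at most $C\eps^{-\zeta}$ nonzero parameters, each of size
at most $C\eps^{-C}$.

(i) Let $a_1,\dots,a_E$ be such networks for the boundaries of $z$. Put
$a_k^{(1)}=a_k$, $a_k^{(-1)}=1-a_k$, and
\[
F_i=2\log(1/\eps)\sum_{w\in\iota^{-1}(i)}
\Big(\sum_{k=1}^Ea_k^{(w_k)}-E+1\Big)_+ .
\]
After padding with identity layers and zero parameters,
$g=\mathrm{softmax}\circ F$ lies in $\cF_\eps$ for suitable $L$ and $C_0$. By
Markov's inequality, outside a set of measure $C\eps$ each $a_k$ is within
$1/(4E2^E)$ of its indicator. There the sum defining $F_i$ is within $1/4$ of
$\one_{\{z=i\}}$, so $g_i\le\eps$ for $i\ne z(x)$. This proves (i).

(ii) By induction over the layers, changing each parameter by at most $\lambda$
changes $F$ by at most $(CSJ)^L\lambda$. The softmax is Lipschitz, and there are
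at most $(CS^2)^S$ supports. On each support, take a grid of mesh
$c(CSJ)^{-L}/n$. The resulting net has the stated cardinality.\qed

\subsection{Proofs of Lemmas~\ref{lem:mass} and \ref{lem:match}}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
By \eqref{eq:noise} and \eqref{eq:row},
\[
c\,m_i^{2\tau}\le\int_{\cK_i^2}s\le\pi m_i-(1-\pi)m_i^2 .
\]
Hence $m_i+cm_i^{2\tau-1}\le\pi/(1-\pi)$. Put
$c_0=\min\{1/(2d_1),\,c(2d_1)^{1-2\tau}\}$. Treating the cases $m_i\le1/(2d_1)$
and $m_i>1/(2d_1)$ separately, we find that for $l\in[d_1]$,
\begin{equation}
\label{eq:cap}
\pi\le1/(l+1)\quad\Longrightarrow\quad m_i\le1/l-c_0\ \text{ for all }i.
\end{equation}

(i) With $l=d_1$, the conclusion of \eqref{eq:cap} contradicts $\sum_im_i=1$.

(ii) Let $i\ne j$. If $d_1\le3$, then $m_i+m_j\ge1-\theta_3$. Otherwise, apply
\eqref{eq:cap} with $l=d_1-2$ to the other $d_1-2$ masses. This gives
$m_i+m_j\ge c_0$.

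(iii) If $d_1=2$, the quantity equals $1-2\pi\ge2\theta$. If $d_1\ge3$, then
\eqref{eq:cap} with $l=d_1-1$ gives $m_i+m_j\ge1/(d_1-1)+c_0$. Since
$(1-\pi)/(d_1-1)\ge\pi$, the quantity is at least $c_0/2$.

(iv) Under (F1), part (iii) gives $m_i+m_j\ge c_1$. Under (F2),
\[
2\theta m_i\le\int_{\cK_i\times\X}s\le\int_{\cK_i^2}s\le\theta^{-1}m_i^2,
\]
so each $m_i$ is zero or at least $2\theta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $a_{ij}=\nu(z^*=i,\,z=j)$ and $\Delta=\nu^{\otimes2}(D(z))$. Two distinct
entries in the same row or column have product at most $\Delta$. So the entries
above $\sqrt\Delta$ lie in distinct rows and columns, and some permutation passes
through all of them. The other entries sum to at most $d_1^2\sqrt\Delta$.

Now let $\nu=P_X$ and assume (M). Call row $i$ heavy if $m_i\ge\theta$. In each
heavy row choose an entry $a_{i\sigma(i)}\ge\theta/d_1$. If two chosen entries
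share a column, then $\Delta\ge\theta^2/d_1^2$ and the claim is trivial. Otherwise
extend $\sigma$ to a permutation. By (M), either all other rows vanish, or exactly
one row is not heavy. In both cases every nonzero $a_{ij}$ with $j\ne\sigma(i)$
shares a row or a column with a chosen entry. It is therefore at most
$d_1\Delta/\theta$, and summing proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calib}}

The simplex has diameter $\sqrt2$. Hence, for $g,\tilde g\in\mathcal G_0$,
\begin{equation}
\label{eq:lip}
|\varphi_g-\varphi_{\tilde g}|(x,x')\le
3\|g(x)-\tilde g(x)\|_2+3\|g(x')-\tilde g(x')\|_2 .
\end{equation}

\paragraph{Step 1 (Condition (M)).}
Let $\phi=1-\|g\|_2^2$, and let $z(x)$ be the first index of a largest coordinate
of $g(x)$. Since $\max_ig_i\ge\|g\|_2^2$, we have $\|g-e_z\|_1\le2\phi$. If
$z^*(x)\ne z^*(x')$, then
\begin{equation}
\label{eq:cross}
\Lambda_g(x,x')=\phi(x)+\phi(x')+2\langle g(x),g(x')\rangle .
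\end{equation}
Put $\Delta=\int\Lambda_g\,dP_X^{\otimes2}$. By \eqref{eq:cross} and (A4),
$\Delta\ge2(1-\theta_3)\int\phi\,dP_X$. By \eqref{eq:lip},
\[
2P_X^{\otimes2}(D(z))=\int\Lambda_{e_z}\,dP_X^{\otimes2}
\le\Delta+12\int\phi\,dP_X\le C\Delta .
\]
Lemma~\ref{lem:match} gives $\rho(z)\le C\Delta$. Relabel $z^*$ so that the
identity attains the minimum in $\rho(z)$. Then the triangle inequality and
\eqref{eq:noise} give
\begin{equation}
\label{eq:L1}
\int\|g-e_{z^*}\|_1\,dP_X\le C\int\Lambda_g\,d\PXX\le C\,\cE(g)^{1/\tau}.
\end{equation}
The left side is at least $\loss(g)$, which proves the first bound. By
Lemma~\ref{lem:mass}(iv), inequality \eqref{eq:L1} also holds on $\PF_\theta$. We
keep this labeling below.

\paragraph{Step 2 (Condition (F1)).}
Let $w(x)=1-g_{z^*(x)}(x)$ and $V=\int w\,dP_X$. The left side of \eqref{eq:L1}
equals $2V$. For almost every $x\in\cK_i$ and every $j\ne i$, relation
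\eqref{eq:row} and Lemma~\ref{lem:mass}(iii) give
\[
\int_{\cK_j}|s(x,x')|\,dx'\ge-\int_{\cK_i\cup\cK_j}s(x,x')\,dx'\ge c_1\,p_X(x).
\]
On $\cK_i\times\cK_j$ we have $|s|\le p_X\otimes p_X$. There, \eqref{eq:cross}
also gives $\Lambda_g(x,x')\ge2g_j(x)(1-w(x'))$. Therefore
\[
\cE(g)\ge2\int\sum_{j\ne z^*(x)}g_j(x)\,(c_1-V)\,P_X(dx)=2V(c_1-V).
\]
If $V\le c_1/2$, then $\cE(g)\ge c_1V$. If $V>c_1/2$, then \eqref{eq:L1} gives
$\cE(g)\ge cV^\tau\ge c(c_1/2)^{\tau-1}V$. In both cases
$\loss(g)\le2V\le C\cE(g)$.

\paragraph{Step 3 (Condition (F2)).}
Let $u=\|g-e_{z^*}\|_2$, $U_1=\int u\,dP_X$ and $U_2=\int u^2\,dP_X$. On
$\bigcup_i\cK_i^2$ we have
$\Lambda_g(x,x')=\|g(x)-g(x')\|_2^2\ge(u(x)-u(x'))^2$. The positive part $s_+$ is
symmetric and vanishes off this set. By \eqref{eq:row} and (F2), it satisfies
$\int s_+(x,x')\,dx'\ge2\theta p_X(x)$ and $s_+\le\theta^{-1}p_X\otimes p_X$.
Expanding the square, we get
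\begin{equation}
\label{eq:dirichlet}
\cE(g)\ge\iint(u(x)-u(x'))^2s_+(x,x')\,dx\,dx'
\ge4\theta U_2-2\theta^{-1}U_1^2 .
\end{equation}
To bound $U_1$, split the middle integral in \eqref{eq:L1} according to whether
$|2\eta-1|>\lambda$. On the remaining part use $\Lambda_g\le3(u(x)+u(x'))$ and the
Cauchy--Schwarz inequality. This gives
\[
U_1\le C\lambda^{-1}\cE(g)+C\,\PXX(|2\eta-1|\le\lambda)^{1/2}\,U_2^{1/2}.
\]
By \eqref{eq:NC}, we can fix a constant $\lambda>0$ for which the coefficient of
$U_2^{1/2}$ is at most $\theta/2$. Then $U_1^2\le C\cE(g)^2+\theta^2U_2/2$.
Substituting in \eqref{eq:dirichlet} gives $3\theta U_2\le\cE(g)+C\cE(g)^2$. Since
$\cE(g)\le2$ and $\loss(g)\le U_2$, the proof is complete.\qed

\subsection{Proofs of Lemma~\ref{lem:snr} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:snr}]
Write $\rho=\rho(z)$ and $w=P_X(\X\setminus(W\cap W^*))$. By \eqref{eq:bracket},
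$w\le4E\theta_1\rho/A_0$. So $w/\rho$ is as small as we wish when $A_0$ is large.
The complement of $(W\cap W^*)^2$ has $\PXX$-measure at most $2w$. By
\eqref{eq:noise}, $\gamma\ge cv^\tau$, so $\gamma^2/v\ge cv^{2\tau-1}$ whenever
$v>0$.

On $\cP$, apply Lemma~\ref{lem:match} with $\nu$ the restriction of $P_X$ to
$W\cap W^*$. Since $\rho_\nu(z)\ge\rho-w$, we get
$v\ge\theta_2d_1^{-4}(\rho-w)^2\ge c\rho^2$. Hence
$\gamma^2/v\ge c\rho^{4\tau-2}$.

On $\PM_\theta$, Lemma~\ref{lem:match} gives $v\ge c\rho-2w\ge c\rho/2$. Hence
$\gamma^2/v\ge c\rho^{2\tau-1}$.

On $\PF_\theta$, Theorem~\ref{thm:calib} gives
$v\ge\gamma\ge\cE(e_z)/2-2w\ge c\rho$. Also $v\le2\rho$, because every pair in
$D(z)$ contains a point that is mislabeled under the best permutation. Hence
$\gamma^2/v\ge c\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Sigma=\sum_iY_iT(X_i,X_i')$ and $N=\sum_i|T(X_i,X_i')|$.

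\emph{Step 1 (The truth is admissible).}
Let $\br=\br_l(z^*)$ and $\br'\in\cB_l$. Wherever $T\ne0$, we have $T=-\sign s$.
Given the covariates, $\Sigma$ is thus a sum of $N$ independent signs with
nonpositive means. By Hoeffding's inequality, \eqref{eq:test} has probability at
most $e^{-\Gamma_l}$. Since $|\cB_l|e^{-\Gamma_l}\le n^{-2}$ and there are at most
$n$ levels, with probability at least $1-1/n$ no bracket of $z^*$ is refuted.

\emph{Step 2 (Distant brackets are refuted).}
Let $\delta=r_n(\kappa)\in[1/n,1)$, and choose the level $l$ with
$\delta/2<2^{-l}\le\delta$. Because $\zeta>0$, we have
$\log n\le C\delta^{-\zeta}$. So \eqref{eq:bracket} gives
$\Gamma_l\le C\delta^{-\zeta}=Cn\delta^\kappa$. By Lemma~\ref{lem:snr}, there is a
constant $A$ such that
\[
n\gamma^2/v\ge16\,\Gamma_l\qquad\text{for every }\br=(z,W)\in\cB_l
\text{ with }\rho(z)\ge A\delta .
\]
Test such a bracket against $\br'=\br_l(z^*)$. Then $T=\one_D\sign s$, so $YT$ has
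mean $\gamma$ and second moment $v\ge\gamma$. The inequalities of Bernstein and
Chernoff give
\[
\mathbb P(\Sigma\le n\gamma/2)\le e^{-3n\gamma^2/(32v)}\le e^{-\Gamma_l},\qquad
\mathbb P(N>2nv)\le e^{-nv/3}\le e^{-\Gamma_l}.
\]
Outside these events,
$\Sigma>n\gamma/2\ge(4\Gamma_lnv)^{1/2}\ge(2\Gamma_lN)^{1/2}$. So with probability
at least $1-2n^{-2}$, all such brackets are refuted.

\emph{Step 3 (Conclusion).}
With probability at least $1-2/n$, both events hold. Then
$\br_l(\widehat z)=(z,W)$ is not refuted, so $\rho(z)<A\delta$. Since
$\widehat z=z$ on $W$, we get $\rho(\widehat z)\le(A+2E\theta_1)\delta$. Therefore
\begin{equation}
\label{eq:zhat}
\mathbb E\,\rho(\widehat z)\le C\,r_n(\kappa).
\end{equation}
Finally, $\loss(\widehat g_n)\le4\rho(\widehat z)+C\eps$ by
Lemma~\ref{lem:net}(i), and $\eps\le r_n(\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}

Given Theorem~\ref{thm:calib}, this is the usual argument under a variance
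condition \citep{MN06}. For every $g\in\mathcal G_0$,
\[
\mathbb E_P(\ell_g-\ell_{e_{z^*}})^2=\int\Lambda_g^2\,d\PXX
\le C\,\cE(g)^{1/\tau_0}.
\]
On $\PM_\theta$ this follows from \eqref{eq:noise}. On $\PF_\theta$, inequality
\eqref{eq:lip} bounds the integral by $36\,\loss(g)$, and Theorem~\ref{thm:calib}
applies.

Let $\cE_n(g)$ be the empirical mean of $\ell_g-\ell_{e_{z^*}}$. Put
$a=\eps^{-\zeta}(\log n)/n$, so that $a=\eps^{(2\tau_0-1)/\tau_0}\le\eps$. Note
that $\eps\ge1/n$. Apply Bernstein's inequality to each member of the net in
Lemma~\ref{lem:net}(ii). With probability at least $1-1/n$, all members satisfy
\[
|\cE_n(g)-\cE(g)|\le C\big(a\,\cE(g)^{1/\tau_0}\big)^{1/2}+Ca
\le\tfrac12\cE(g)+C\eps,
\]
where the second step is Young's inequality. By \eqref{eq:lip}, the last bound
extends to all of $\cF_\eps$. Lemma~\ref{lem:net}(i) and \eqref{eq:lip} give
$g_0\in\cF_\eps$ with $\cE(g_0)\le C\eps$. On the above event,
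\[
\cE(\widehat g_n^{\mathrm{ERM}})\le2\cE_n(\widehat g_n^{\mathrm{ERM}})+C\eps
\le2\cE_n(g_0)+C\eps\le3\cE(g_0)+C\eps\le C\eps .
\]
By Theorem~\ref{thm:calib} and $\loss\le2$, the risk is at most
$C\eps^{1/\tau_0}+2/n$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1 (Common ingredients).}
Let $p_X\equiv1$ and $t=(1-\pi)/\pi$. Then $2\eta-1=(q-t)/(q+t)$. Since $k>t$, we
can fix $b\in(0,\min\{1,t\})$ with $b+(1-b)k>t$. For a partition $\{B_i\}$ of $\X$
into sets of positive measure, the function
\begin{equation}
\label{eq:block}
b+(1-b)\sum_i\frac{\one_{B_i\times B_i}}{\mu(B_i)}
\end{equation}
is a symmetric density with uniform marginals. The case $b=0$ is the construction
used by \citet{WK25}.

Fix a smooth, nonzero $\psi$ with compact support in $(0,1)^{K-1}$, $|\psi|\le1$
and $\int\psi=0$. For an integer $N$, put $M=N^{K-1}$ and $\delta=c_2N^{-\alpha}$.
For $\omega\in\{1,-1\}^M$, define
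\[
f_\omega(y)=\delta\sum_{I\in\{0,\dots,N-1\}^{K-1}}\omega_I\,\psi(Ny-I),
\qquad y\in[0,1]^{K-1}.
\]
The summands have disjoint supports. So for a small constant $c_2$, the H\"older
norm of $f_\omega$ is at most $1/2$ for all $N$ and $\omega$. Also
$\int f_\omega=0$, and $|f_\omega|\le\delta$ does not depend on $\omega$. We take
$N$ larger than a suitable constant throughout.

Apply the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsy09} to
$\lfloor M/2\rfloor$ coordinates, and keep the others fixed. This gives a set
$\Omega$ with $|\Omega|\ge2^{M/24}\ge4$ in which any two distinct members differ
in a fraction between $1/24$ and $1/2$ of the coordinates.

\paragraph{Step 2 (The three families).}
All slabs below are cut along $x_K$, and $f_\omega$ is evaluated at
$x_{\setminus K}$. In each case we construct a labeling $z_\omega$ and a symmetric
density $q_\omega$ with uniform marginals such that
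\begin{equation}
\label{eq:L2}
\int(q_\omega-q_{\omega'})^2\le C\delta^\kappa .
\end{equation}

\emph{Case (a).}
Cut $\X$ into $k\le d_1$ slabs of height $1/k$, and move the lowest interface to
$x_K=1/k+f_\omega$. These are the subsets, and each still has measure $1/k$. Let
$q_\omega$ be given by \eqref{eq:block}. It equals $b+(1-b)k>t$ within subsets and
$b<t$ across subsets. Two such densities differ only on a set of measure at most
$4\delta$, which gives \eqref{eq:L2}.

\emph{Case (b).}
Here $t\ge1$. Let $m_*=(1-b)/(t-b)\in(1/k,1]$, and let $B_1$ be the bottom slab of
height $m_*$. If $t=1$, then $B_1=\X$. If $t>1$, cut the rest of $\X$ into $k-1$
equal slabs, each of height less than $1/k$. Let $q_0$ be the density
\eqref{eq:block} for this partition. It equals $t$ on $B_1^2$, and it exceeds $t$
on the other diagonal blocks.

Split $B_1$ into two subsets along $x_K=m_*/2+f_\omega$. Altogether we have two
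subsets and one boundary if $t=1$, and $k+1\le d_1$ subsets and $k$ boundaries if
$t>1$. With $G=\{|x_K-m_*/2|\le\delta\}$, put
\[
u_\omega=\sign(x_K-m_*/2-f_\omega)
\big(\delta^{\tau-1}\one_G+\one_{B_1\setminus G}\big),\qquad
q_\omega=q_0+\tfrac12\,u_\omega\otimes u_\omega .
\]
Since $\int f_\omega=0$, we have $\int u_\omega=0$, so the marginals are uniform.
On $B_1^2$, the sign of $q_\omega-t$ is positive within the two subsets and
negative across them. The left side of \eqref{eq:L2} is at most
$\int(u_\omega-u_{\omega'})^2\le8\delta^{2\tau-1}$.

\emph{Case (c).}
Here $t>1$. Start from $k$ slabs of height $1/k$, and replace the lowest interface
by the two graphs $x_K=1/k\pm f_\omega$. The region between them is
\[
G=\{1/k-|f_\omega|\le x_K<1/k+|f_\omega|\}.
\]
It does not depend on $\omega$, and its measure is $a=2\delta\int|\psi|$. Let
$B_1,\dots,B_k$ be the slabs with $G$ removed, and let
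$u_\omega=\sign(f_\omega)\one_G$. The subsets are $B_1,\dots,B_k$,
$\{u_\omega=1\}$ and $\{u_\omega=-1\}$. Each of the last two is the region above
one graph and below the other. So we have $k+2\le d_1$ subsets and $k$ boundaries.
Define the symmetric function
\[
q_\omega=
\begin{cases}
t+\frac12\delta^{2\tau-2}\,u_\omega\otimes u_\omega&\text{on }G^2,\\
\beta&\text{on }G\times(\X\setminus G),\\
b+\beta'\sum_i\one_{B_i\times B_i}/\mu(B_i)&\text{on }(\X\setminus G)^2,
\end{cases}
\]
where $\beta=(1-ta)/(1-a)$ and $\beta'=1-\beta a-b(1-a)$. The marginals are
uniform because $\int u_\omega=2\int f_\omega=0$. As $\delta\to0$, we have
$\beta\to1<t$, $\beta'\to1-b$ and $\mu(B_i)\to1/k$. So off $G^2$, the difference
$q_\omega-t$ has the sign required by (A4) and is bounded away from zero. On $G^2$
it has the required sign by construction. Only the values on $G^2$ depend on
$\omega$. Hence the left side of \eqref{eq:L2} is at most
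$a^2\delta^{4\tau-4}\le4\delta^{4\tau-2}$.

\paragraph{Step 3 (Membership in the class).}
Every boundary is either a constant in $[0,1]$, or the sum of a constant in
$[0,1/2]$ and $\pm f_\omega$. Its norm is thus at most $1\le R$, and
$z_\omega\in\Z$. Every subset has mass at most $1/2\le\theta_3$, so (A4) holds.
The densities $q_\omega$ are bounded above and below by positive constants
depending only on $\pi$. In cases (a) and (b), so are the masses of the nonempty
subsets.

It remains to check (A2). In case (a), $|q_\omega-t|\ge c$ everywhere. In the
other cases, let $V_j$ be the set of pairs with exactly $j$ points in $G$, for
$j=0,1,2$. Then
\[
\PXX(V_j)\le C\delta^j,\qquad
|2\eta-1|\ge c\,\delta^{j(\tau-1)}\ \text{ on }V_j,
\]
with constants depending only on $\pi$. For $\tau=1$ this gives \eqref{eq:NC}. For
$\tau>1$, the set $V_j$ meets $\{|2\eta-1|\le\lambda\}$ only if
$\delta^j\le(\lambda/c)^{1/(\tau-1)}$. Summing over these $j$ gives \eqref{eq:NC}
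for small $\NC$. So for a suitable $\theta_0(\pi,\tau)$, the distributions
$P_\omega$ lie in $\cP(\pi)$ and have the further properties stated in the
theorem.

\paragraph{Step 4 (Separation).}
Let $\omega\ne\omega'$ in $\Omega$ differ in a fraction $\chi\in[1/24,1/2]$ of the
coordinates. We claim that one subset of $z_{\omega'}$ meets two different subsets
of $z_\omega$, each in measure at least $c\delta$.

In cases (a) and (b), take the subset below the perturbed graph of $\omega'$. It
meets the subset below the graph of $\omega$ in measure at least $c$. It meets the
subset above that graph in measure
$\int(f_{\omega'}-f_\omega)_+=\chi\delta\int|\psi|$. In case (c), the subset
$\{u_{\omega'}=1\}$ meets $\{u_\omega=1\}$ in measure $(1-\chi)a/2$, and it meets
$\{u_\omega=-1\}$ in measure $\chi a/2$. This proves the claim.

No permutation can match both pieces. So the functions $e_{z_\omega}$ are
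$(c\delta)^{1/2}$-separated in the $L^2(\mu)$ distance minimized over permutations
of the coordinates. This distance is a pseudometric.

\paragraph{Step 5 (Fano's inequality).}
By \eqref{eq:L2} and the lower bound on $q_{\omega'}$,
\[
\mathrm{KL}(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})
\le n\int\frac{(q_\omega-q_{\omega'})^2}{q_{\omega'}}\le CnN^{-\kappa\alpha}.
\]
Take $N=\lceil An^{1/(\kappa\alpha+K-1)}\rceil$ with a large constant $A$. Then the
right side is at most $\frac14\log|\Omega|$. By Fano's inequality, every estimator
of $\omega$ errs with probability at least $3/4-\log2/\log|\Omega|\ge1/4$ for some
$\omega$. Apply this to the $\omega$ for which $e_{z_\omega}$ is nearest to
$\widehat g$. Step~4 then gives
$\max_\omega\Rbar(\widehat g;P_\omega)\ge c\delta\ge c\,r_n(\kappa)$.\qed

\subsection{Proof of Theorem~\ref{thm:order}}

(i) For $w$ on the unit circle, let
\[
A_w=\{x\in\X:\ w_1(x_1-\tfrac12)+w_2(x_2-\tfrac12)\ge0\},
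\]
a set of measure $1/2$. In one of the first two coordinates, its boundary is the
graph of an affine function with values in $[0,1]$ and slope in $[-1,1]$. This
function has H\"older norm at most $2$. Let $P_w$ have $\pi=1/2$, $p_X\equiv1$,
and $q=2$ on $A_w^2\cup(\X\setminus A_w)^2$, with $q=0$ elsewhere. Then
$|2\eta-1|\ge1/3$. After a change of $A_w$ on a null set, we see that
$P_w\in\cP$.

By (A4), $z^*_{P_w}$ takes a single value $i(w)$ almost everywhere on $A_w$, and a
different value on the complement. Since $P_{-w}=P_w$, we have $i(-w)\ne i(w)$.
The circle is connected, so there are arbitrarily close $w,w'$ with
$i(w)\ne i(w')$. Their targets $g^*$ and $g^{*\prime}$ satisfy
$\int\|g^*-g^{*\prime}\|_2^2\ge2\mu(A_w\cap A_{w'})$. For any value of
$\widehat g$, the two losses therefore sum to at least $\mu(A_w\cap A_{w'})$.
Integrating against the minimum of the two sample densities gives
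\[
\mathcal R(\widehat g;P_w)+\mathcal R(\widehat g;P_{w'})
\ge\mu(A_w\cap A_{w'})\big(1-n\,\mathrm{TV}(P_w,P_{w'})\big).
\]
The right side tends to $1/2$ as $|w-w'|\to0$, which proves (i).

(ii) For each $j$, take the first new covariate that falls in $\{\widehat z=j\}$,
ask for its label, and give that label to the whole set. If there is no such
covariate, use the label $1$. This defines $\tilde z\in\Z$.

Condition on $\widehat z$, and put $a_{ij}=P_X(z_P^*=i,\,\widehat z=j)$ and
$a_j=\sum_ia_{ij}$. Sets with $a_j=0$ contribute no error. Given that the $j$th set
is hit, it receives the label $i$ with probability $a_{ij}/a_j$. Its expected
mislabeled mass is then
\[
a_j-\sum_ia_{ij}^2/a_j\le2\big(a_j-\max_ia_{ij}\big).
\]
The event that it is not hit contributes at most $a_j(1-a_j)^n\le1/n$. Since
$\sum_j(a_j-\max_ia_{ij})\le\rho(\widehat z)$, we obtain
\[
\mathbb E\,P_X(\tilde z\ne z_P^*)\le2\,\mathbb E\,\rho(\widehat z)+d_1/n .
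\]
Now apply \eqref{eq:zhat}, and return the network that Lemma~\ref{lem:net} assigns
to $\tilde z$.\qed

\end{document}
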